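# Algebraic Tests Break the Oracle Phase Transition for Combinatorial Detection in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Gu and Liu (2015) bound the risk of oracle (statistical query) algorithms for combinatorial detection in terms of the overlap of two random structures. The same overlap governs the low-degree and Franz–Parisi criteria. We show that these predictions can miss the computational threshold by a polynomial factor, even for a mean shift in white Gaussian noise. For fixed integers $1\le j<m$ and any growing $K=d^{o(1)}$, we construct a class of subsets of $[d]$ that can be detected in time $d^{O(K^j)}$. At a signal-to-noise ratio $d^{j/(2m+2)-o(1)}$ times larger, oracle algorithms still need $d^{\Omega(K^m)}$ queries and polynomial tests still need degree $\Omega(K^m)$. The exponent of the gap can approach $1/2$, the largest value possible. In polynomial time we attain any prescribed gap $d^{o(1)}$. We also construct, for every $A$, a $(\log d)^A$-wise independent distribution on $\{\pm1\}^d$ that is distinguishable from uniform in polynomial time after each bit is flipped with probability $1/2-d^{-\Omega(1)}$. All the tests solve one linear system over a finite field.

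## 1 Introduction

What property of a statistical problem determines the weakest signal that a fast algorithm can detect? We study this question for combinatorial detection. Let $\mathcal C$ be a class of $s$-element subsets of $[d]$. Given $n$ independent copies of $X\in\mathbb R^d$, we must decide whether $X\sim N(0,I_d)$ or $X\sim N(\beta\mathbf 1_S,I_d)$ for some $S\in\mathcal C$. The signal-to-noise ratio is $n\beta^2$.

Wang, Gu and Liu (2015) proposed a general answer. For any class with a mild symmetry property, they bound the risk of oracle algorithms through the upper tail of the overlap $|S\cap S'|$ of two random members. The bound is nearly sharp in their model for sparse sets and perfect matchings. Two later theories of computational hardness, based on low-degree polynomials and on the Franz–Parisi potential, reduce to the same overlap in this setting.

Algebraic algorithms can escape such bounds. However, those known to us need observations whose signal-to-noise ratio is at least inverse polylogarithmic. When $n\beta^2=d^{-\Omega(1)}$, every coordinate is almost pure noise, and one might expect the overlap to give at least the correct exponent of the threshold. We prove that it does not.

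- **Polynomial gaps.** Fix $1\le j<m$ and let $K\to\infty$ with $K=d^{o(1)}$. We construct a class for which, throughout a window
$$d^{-j/(2m+2)+o(1)}\le n\beta^2\le d^{-o(1)},\qquad \beta^2s\le1,\tag{1.1}$$
a test succeeds in time $d^{O(K^j)}$. In this window, oracle algorithms need $d^{\Omega(K^m)}$ queries and polynomial tests need degree $\Omega(K^m)$. With $j=1$, the running time can be superpolynomial by an arbitrarily small margin. With $j=m-1$, the gap approaches $\sqrt d$, the most by which the low-degree prediction can ever be wrong.

- **Polynomial time.** The same construction gives polynomial-time tests that beat a superpolynomial oracle lower bound by any prescribed factor $d^{o(1)}$ in the signal-to-noise ratio. For detecting a hidden sign pattern, we obtain polynomial time and a polynomial gap together.

- **Permutation symmetry.** In the subexponential regime, a polynomial gap persists for Gaussian tensor models whose prior is invariant under relabeling of the vertices.

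The test works as follows. The coordinates form $s$ blocks, and each $S\in\mathcal C$ is a low-degree curve that meets every block once. We mark the larger half of the observations in each block. The planted curve then meets the marked set in a fraction $1/2+\Omega(\sqrt n\beta)$ of the blocks. We look for a polynomial that vanishes on the marked set but not at a point common to all the curves. Under the null hypothesis, such a polynomial exists with degree $(1/2+O(\varepsilon))s$, where $\varepsilon$ is polynomially small. Under the alternative it cannot exist, because it would have too many roots on the planted curve. The main work is to make the interpolation count accurate to a factor $1+\varepsilon$, since any constant loss would hide the signal.

### 1.1 Related Works

Combinatorial testing in Gaussian noise was formulated in general by Addario-Berry et al. (2010). The oracle model of Wang et al. (2015) builds on Kearns (1998) and Feldman et al. (2013). For the low-degree method, see Hopkins (2018) and Kunisky et al. (2022). Brennan et al. (2021) relate it to statistical queries, and Bandeira et al. (2022) relate it to the Franz–Parisi criterion. Choi et al. (2026) use overlaps to predict thresholds for classes of graphs. Oracle algorithms can be polynomially weaker than simple quadratic or spectral tests (Diakonikolas et al., 2017; Dudeja and Hsu, 2021), but in those examples low-degree polynomials succeed.

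Lattice methods beat low-degree predictions when the noise is extremely small (Zadik et al., 2022). Holmgren and Wein (2021) used codes of large dual distance to obtain counterexamples at a constant noise rate. Buhai et al. (2025) obtained permutation-invariant counterexamples in quasi-polynomial time. Mao (2026) obtained them in polynomial time, with polylogarithmic degree and a small constant noise rate. Błasiok et al. (2026) give easy instances of noisy $k$-XOR, and Jia and Vijayaraghavan (2026) treat a non-product null. In coding theory, Kopparty et al. (2019) decode binary codes of polynomial dual distance from a $1/2-o(1)$ fraction of errors, and Kopparty (2026) decodes dual BCH codes from a constant fraction. To our knowledge, none of these results tolerates a polynomially small bias or gives a polynomial gap in an additive Gaussian model.

Interpolation followed by root counting is due to Sudan (1997) and Guruswami and Sudan (1999). Koetter and Vardy (2003) developed a soft-decision form, and Parvaresh and Vardy (2005) a multivariate form. Our polynomials are codewords of extended cyclic codes. The case $K=2$ was used by Guruswami and Rudra (2006) to show that interpolation bounds for list recovery are tight, and that tightness suggested our construction.

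## 2 Background

We consider two testing problems. Logarithms are natural, and limits are taken along the dimensions $d$ produced by our constructions.

**Shifted Mean Detection:** We observe $n$ independent samples from $\mathbb P_0=N(0,I_d)$ under $H_0$. Under $H_1$ they come from $\mathbb P_S=N(\beta\mathbf 1_S,I_d)$, where $\beta>0$ and $S$ is uniform on $\mathcal C$. This is the model of Wang et al. (2015) with mixture weight one. We write $O=|S\cap S'|$ for independent uniform $S,S'\in\mathcal C$.

**Sign Pattern Detection:** A vector $\theta$ is uniform on $\{\pm1\}^d$ under $H_0$, and uniform on a known subset $\mathcal W$ under $H_1$. We observe it at strength $\rho\in(0,1]$ in one of three ways.

- (a) We see independent signs $Y_x$ with means $\rho\theta_x$.
- (b) We see $Y_x=\rho|G_x|\theta_x+\sqrt{1-\rho^2}\,Z_x$, where all $G_x,Z_x$ are independent standard normals.
- (c) We see $n$ independent samples from $N(\beta\theta,I_d)$, where $\rho=\sqrt n\beta$.

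Models (a) and (b) apply the resampling and Ornstein–Uhlenbeck noise used in the low-degree conjecture. Their null distributions are uniform and standard Gaussian, respectively.

**Risk Measure:** The risk of a test is the sum of its error probabilities under $H_0$ and $H_1$. A test is asymptotically powerful if its risk tends to zero. It is asymptotically powerless if its risk is at least $1-o(1)$. Running times exclude the $O(nd)$ operations needed to average the samples.

## 3 Oracle Computational Model

We recall the model of Wang et al. (2015).

**Definition 3.1** (Oracle Model). An algorithm makes at most $T$ adaptive queries $q:\mathbb R^d\to[-b,b]$. With probability at least $1-2\xi$, a valid oracle answers every query to within
$$\tau_q=\max\Big\{\frac{2b\Lambda}{3n},\ \sqrt{\frac{2\Lambda\operatorname{Var}[q(X)]}{n}}\Big\}$$
of $\mathbb E[q(X)]$. Here $\Lambda=\eta+\log(1/\xi)$, where $\eta\ge0$ is the capacity of the query space and $0<\xi<1/4$.

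We use only that $\Lambda\ge1$. The risk of an oracle algorithm is its risk against the worst valid oracle. The next lemma is a version of the standard lower bound argument.

**Lemma 3.2.** Let $\Pi$ be a prior on distributions $\mathbb P_\theta$. Suppose that every bounded function $g$ satisfies
$$\Pi\Big\{\theta:\ |\mathbb E_\theta g-\mathbb E_0g|>\sqrt{\operatorname{Var}_0(g)/(12n)}\Big\}\le p.\tag{3.1}$$
Then there is a valid oracle that, except with probability $2Tp$, answers each of the algorithm's queries $q$ with $\mathbb E_0q$.

*Proof.* We apply (3.1) to the centered query and to its square. The details are in §7.1. ∎

We also consider polynomial tests. The degree-$t$ advantage $\mathrm{Adv}_t$ is the supremum of $(\mathbb E_{H_1}g-\mathbb E_{H_0}g)/\sqrt{\operatorname{Var}_{H_0}g}$ over nonconstant real polynomials $g$ of degree at most $t$ in all the data. For shifted mean detection, Theorem 2.6 of Kunisky et al. (2022) gives
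$$\mathrm{Adv}_t^2=\mathbb E\sum_{i=1}^{t}\frac{(n\beta^2O)^i}{i!}.\tag{3.2}$$

## 4 Interpolation Test

In §4.1 we define the test and state its guarantees under an algebraic condition. In §4.2 we give two families that satisfy the condition. Throughout, $Q$ is a power of two, $\mathbb F$ is the field with $N=Q^m$ elements, $\mathbb F^*=\mathbb F\setminus\{0\}$, and $s=N-1$.

### 4.1 General Theory

Let $V$ be an $\mathbb F_Q$-vector space of functions $\mathbb F\to\mathbb F_Q$ that contains the constants. Give the variables $U=(U_1,\dots,U_k)$ positive integer weights $\omega_1,\dots,\omega_k$. Let $\mathcal P_B\subseteq\mathbb F[U]$ consist of the polynomials of weighted degree at most $B$.

**Condition 4.1.** There are an $\mathbb F_Q$-linear map $f\mapsto u_f$ from $V$ to $\mathbb F[X]^k$ and an integer $\delta\ge1$ with the following properties.

- (i) The $a$-th entry of $u_f$ has degree at most $\omega_a$.
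- (ii) For every $x\in\mathbb F$ there is $\ell_x\in\mathcal P_\delta$ such that $f(x)=\ell_x(u_f(x))$ for all $f\in V$.
- (iii) Let $\Gamma_x=\{u_f(x):f\in V\}$, and let $h_x(B)$ be the dimension of the space of restrictions of $\mathcal P_B$ to $\Gamma_x$. Then $h_x(B)\le h_0(B)$ for all $x$ and $B$.

A nonconstant polynomial with only $Q$ values has degree at least $N/Q$. The condition lets us replace it by a few polynomials of much smaller degree.

Put $V_0=\{f\in V:u_f(0)=0\}$. Fix integers $r,D\ge1$ and polynomials $\pi_1,\dots,\pi_r\in\mathbb F[X]$ of degree at most $D$ with $\pi_i(0)=0$. For $\mathbf f=(f_1,\dots,f_r)\in V^r$, define
$$c_{\mathbf f}(x)=\big(f_i(\pi_i(x))\big)_{i\le r}\in\mathbb F_Q^r,\qquad \mathbf u_{\mathbf f}(X)=\big(u_{f_i}(\pi_i(X))\big)_{i\le r}.$$
The input to the test is a family $L=(L_x)_{x\in\mathbb F^*}$ of lists $L_x\subseteq\mathbb F_Q^r$. Fix $0<\varepsilon\le1/14$.

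**Definition 4.2** (Interpolation Test). A polynomial $P(X,U^{(1)},\dots,U^{(r)})$ over $\mathbb F$ is *admissible* for $L$ if it has weighted degree at most $\varepsilon s/(rD)$ in each group $U^{(i)}$ and
$$P(x,\mathbf u_{\mathbf f}(x))=0\quad\text{whenever }x\in\mathbb F^*,\ \mathbf f\in V^r,\ c_{\mathbf f}(x)\in L_x.\tag{4.1}$$
Let $\Psi(L)$ be the least $X$-degree of an admissible $P$ with $P(0,0)\ne0$. The test is
$$\phi=\mathbb 1\{\Psi(L)>(1/2+5\varepsilon)s\}.$$

Since $X^s-1$ is always admissible, $\Psi$ is well defined.

**Theorem 4.3.** Assume Condition 4.1 and
$$\varepsilon^2s\ge2r^2kDQ\delta\log N.\tag{4.2}$$

- (i) If some $\mathbf f\in V_0^r$ has $c_{\mathbf f}(x)\in L_x$ for more than $(1/2+6\varepsilon)s$ points $x$, then $\phi=1$.
- (ii) Suppose the lists are independent, have size at most $Q^r/2$, and have laws invariant under translations of $\mathbb F_Q^r$. Then $\mathbb P(\phi=1)\le\varepsilon^{-1}\exp(-2\varepsilon^2s)$.
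- (iii) Let $M=\prod_a(1+\lfloor s/\omega_a\rfloor)$. Given the $\pi_i$, a basis of $V$ and its image under $u$, the test runs in time $(N^kQ^rM^r)^{O(1)}$.

In particular, suppose that (ii) applies under $H_0$. Suppose also that under each alternative there is $\mathbf f\in V_0^r$ for which the events $\{c_{\mathbf f}(x)\in L_x\}$ are independent, each with probability at least $1/2+7\varepsilon$. Then the risk is at most $\exp(-\varepsilon^2s)$.

*Proof.* Part (i) is root counting. For (ii), a dimension count and translation symmetry show that $\Psi$ is small with probability at least $\varepsilon$. Changing one list changes $\Psi$ by at most one, so concentration raises this probability to nearly one. The details are in §7.2. ∎

### 4.2 Construction of Polynomial Families

For a word $e\in\{0,\dots,Q-1\}^m$, write $\langle e\rangle=\sum_{i=0}^{m-1}e_iQ^i$, and use the same notation for shorter words. Let $\mathcal E$ be a nonempty set of words closed under cyclic shifts and under decreasing any digit. Define
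$$V=\Big\{f=\sum_{e\in\mathcal E}a_eX^{\langle e\rangle}:\ a_e\in\mathbb F,\ f(\mathbb F)\subseteq\mathbb F_Q\Big\}.$$
Fix $1\le j<m$. Split each word as $e=(e',w)$, where $w$ consists of the last $j$ digits. Then
$$f(X)=\sum_wX^{Q^{m-j}\langle w\rangle}u_{f,w}(X),\qquad u_{f,w}(X)=\sum_{e':(e',w)\in\mathcal E}a_{(e',w)}X^{\langle e'\rangle}.\tag{4.3}$$

**Lemma 4.4.** The space $V$ has dimension $|\mathcal E|$ over $\mathbb F_Q$. Condition 4.1 holds in each of the following cases.

- (i) Let $\mathcal E=\{0,\dots,K-1\}^m$ with $K\le Q$. We may take $u_f=(u_{f,w})_w$ and $k=K^j$, with all weights equal to $\delta=KQ^{m-j-1}$.
- (ii) Let $Q=2$ and $m\ge2j$, and let $\mathcal E$ consist of the words in which any two ones are at cyclic distance at least $j$. We may take $u_f=(u_{f,00\cdots0},u_{f,10\cdots0})$ and $k=2$, with $\omega_1=\delta=2^{m-j}$ and $\omega_2=2^{m-2j+1}$.

*Proof.* Condition 4.1(iii) follows from translation invariance of $V$. In case (ii), the remaining polynomials $u_{f,w}$ are repeated squares of the second one. The details are in §7.3. ∎

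## 5 Implication for Shifted Mean Detection

Choose $K\ge2$, $1\le j<m$ and $Q$ such that
$$K^{m-j}\ge2m,\qquad Q\ge(2K)^{m+2}.$$
Take $V$ from Lemma 4.4(i), and set
$$r=m+2,\qquad D=K^m-mK^j\ge K^m/2,\qquad d=sQ^r<Q^{2m+2}.$$
Draw $\pi_1,\dots,\pi_r$ independently and uniformly from the polynomials of degree at most $D$ with zero constant term. They are drawn once and are known to all algorithms. Identify $[d]$ with $\mathbb F^*\times\mathbb F_Q^r$, and define
$$\mathcal C=\{S_{\mathbf f}:\mathbf f\in V_0^r\},\qquad S_{\mathbf f}=\{(x,c_{\mathbf f}(x)):x\in\mathbb F^*\}.$$

The map $\mathbf f\mapsto c_{\mathbf f}$ is linear. Hence a uniform $\mathbf f$ gives a uniform member of $\mathcal C$, and the law of $|S\cap S'|$ is the same for every fixed $S\in\mathcal C$. This is the symmetry required in Condition 4.3 of Wang et al. (2015).

### 5.1 Computational Lower Bound

**Lemma 5.1.** With probability at least $1-2Q^{-1/2}$ over the $\pi_i$,
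$$\mathbb P(O\ge t)\le Q^{-t/2}\quad\text{for all integers }1\le t\le D.\tag{5.1}$$

*Proof.* The random substitutions scatter the zeros of the $r$ components independently. The details are in §7.4. ∎

From now on we fix $\pi_1,\dots,\pi_r$ satisfying (5.1).

**Theorem 5.2.**

- (i) If $\beta^2s\le1$ and $n\beta^2\le1/(24D)$, every oracle algorithm with $T$ queries has risk at least $1-2TQ^{m-D/2}$.
- (ii) If $n\beta^2\le1$ and $t\le D/(4m)$, then $\mathrm{Adv}_t^2\le6Q^{-1/2}+3Q^{-D/4}$.

*Proof.* Both parts use only (5.1) and the symmetry of $\mathcal C$. The details are in §7.5. ∎

The proof of (ii) also gives $\mathbb E[e^{n\beta^2O}\mathbb 1\{O<D\}]\le1+6Q^{-1/2}$, while the discarded event has probability at most $Q^{-D/2}$. Thus the Franz–Parisi criterion predicts hardness as well.

### 5.2 Information-theoretical Lower Bound

The following standard facts limit how large a gap can be.

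**Proposition 5.3.** For any class of $s$-element sets, every test is asymptotically powerless if $n\beta^2s\to0$. A polynomial test of degree two is asymptotically powerful if $n\beta^2s/\sqrt d\to\infty$.

*Proof.* Let $Y$ be the sum of the samples divided by $\sqrt n$, which is a sufficient statistic. Its laws under $\mathbb P_0$ and $\mathbb P_S$ have total variation distance at most $\sqrt{n\beta^2s}/2$. This gives the first claim. The mean of $\|Y\|^2$ increases by $n\beta^2s$ under $\mathbb P_S$, and its variance is at most $2d+4n\beta^2s$. Chebyshev's inequality gives the second claim. ∎

### 5.3 Upper Bounds

Let $L_x$ consist of the $Q^r/2$ indices $y$ with the largest values of $Y_{x,y}$. Apply the interpolation test with
$$\varepsilon^2=4r^2DK^{j+1}Q^{-j}\log N.\tag{5.2}$$

**Theorem 5.4.** If $\varepsilon\le1/49$ and $n\beta^2\ge(49\varepsilon)^2$, the test has risk at most $\exp(-\varepsilon^2s)\le1/N$. It is deterministic and runs in time $d^{O(jK^j)}$, with an absolute implied constant.

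*Proof.* Each planted coordinate enters its list with probability at least $1/2+7\varepsilon$. The details are in §7.6. ∎

### 5.4 Computational and Statistical Phase Transition

When $\beta^2s\le1$, Theorems 5.2 and 5.4 both apply in the window
$$(49\varepsilon)^2\le n\beta^2\le1/(24D).\tag{5.3}$$
We call the ratio of its endpoints the *gap*. For a given $\beta$, it is a ratio of sample sizes.

**Corollary 5.5.** Let $Q\to\infty$. In each regime below, the interpolation test is asymptotically powerful throughout (5.3). In the same window, oracle algorithms with the stated number of queries are asymptotically powerless, and polynomials of the stated degree have vanishing advantage.

| Regime | Running time | Queries | Degree | Gap |
|---|---|---|---|---|
| $j,m$ fixed, $K\to\infty$, $K=Q^{o(1)}$ | $d^{O(K^j)}$ | $d^{\Omega(K^m)}$ | $\Omega(K^m)$ | $d^{j/(2m+2)-o(1)}$ |
| $j=1$, $K=2$, $m\ge6$, $Q\ge2^{5m}$ | $d^{O(1)}$ | $d^{\Omega(2^m/m)}$ | $\Omega(2^m/m)$ | at least $d^{1/(4m+4)}$ |

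In the second row, $m$ may grow and the implied constants are absolute.

*Proof.* The parameters are substituted in §7.7. ∎

Four choices are of particular interest.

- With $j=1$ and $K\asymp\log d$, a test of running time $d^{O(\log d)}$ beats degree $\Omega(\log^md)$ by a polynomial gap, for any fixed $m\ge2$.
- With $j=m-1$, the gap exponent is $(m-1)/(2m+2)$. Its limit $1/2$ is optimal by Proposition 5.3.
- In the second row, a slowly growing $m$ gives polynomial time, a superpolynomial oracle lower bound, and any prescribed gap $d^{o(1)}$.
- In the second row, $m\asymp\log\log d$ gives any fixed power of $\log d$ as the degree, with gap $d^{\Omega(1/\log\log d)}$. Taking $Q=2^{5m}$ makes both the degree and the gap $\exp(\Omega(\sqrt{\log d}))$.

Requiring invariance under relabeling does not remove the gap.

**Corollary 5.6.** For every $a>0$ there is an integer $p$ such that the following holds for infinitely many $v$. There is a prior on $p$-uniform hypergraphs $S$ on $v$ vertices, invariant under vertex permutations, with two properties. In testing $Y=\mu\mathbf 1_S+Z$ against standard Gaussian noise $Z$:

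- (i) $\mathrm{Adv}_v=o(1)$ for all $0\le\mu\le1$.
- (ii) A test of running time $\exp(v^a)$ is asymptotically powerful for all $\mu\ge v^{-1/2}$.

*Proof.* We plant $\mathcal C$ on a small random set of vertices and search over its location. The details are in §7.7. ∎

The classes above are algebraic, and we make no claim about faster tests for sparse sets or perfect matchings. Against a pure-noise null, we also do not obtain polynomial time, a fixed polynomial gap and a superpolynomial lower bound all at once. That case remains open for shifted mean detection. The next section achieves all three for sign patterns.

## 6 Implication for Sign Pattern Detection

Fix an integer $A\ge2$ and a constant $0<c<1/(2A+2)$. Choose $\gamma$ with $2c<\gamma<1/(A+1)$. Let $Q=2$, $m\to\infty$ and $j=\lfloor\gamma m\rfloor$. Take $V$ from Lemma 4.4(ii), and set
$$d=s=2^m-1,\qquad r=\Big\lceil\frac{2m}{j-2}\Big\rceil=O(1),\qquad D=2\Big\lfloor\frac{\dim V_0}{2j}\Big\rfloor.$$
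Draw the $\pi_i$ as in §5. Let $\mathcal W$ consist of the vectors
$$\theta_x=(-1)^{f_1(\pi_1(x))+\cdots+f_r(\pi_r(x))},\qquad x\in\mathbb F^*,$$
as $\mathbf f$ ranges over $V_0^r$.

### 6.1 Computational Lower Bound

**Theorem 6.1.** We have $\Omega(\log^Ad)\le D\le(\log d)^{O(1)}$. With probability at least $1-2/N$ over the $\pi_i$, the following hold.

- (i) Any $D$ coordinates of a uniform $\theta\in\mathcal W$ are independent uniform signs. In each of models (a)–(c), every polynomial of degree at most $D$ therefore has the same mean under both hypotheses.
- (ii) In model (c), if $\beta d\le1$ and $n\beta^2\le1/(192D)$, every oracle algorithm with $T$ queries has risk at least $1-2Te^{-D}$.

*Proof.* Nonzero members of $V_0$ are nearly balanced, so the random substitutions destroy all short parity checks. The details are in §7.8. ∎

### 6.2 Upper Bounds

**Theorem 6.2.** In each of models (a)–(c), if $\rho\ge d^{-c}$, a deterministic polynomial-time test has risk $\exp(-\Omega(d^{1-2c}))$.

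*Proof.* Each list is the parity class indicated by the observed sign. The details are in §7.9. ∎

### 6.3 Computational and Statistical Phase Transition

In model (c) with $\beta d\le1$, polynomially many oracle queries require $n\beta^2\ge(\log d)^{-O(1)}$. Polynomial time requires only $n\beta^2\ge d^{-2c}$. In models (a) and (b), the advantage is exactly zero through degree $\Omega(\log^Ad)$, even before noise is applied. Nevertheless, a polynomial-time test succeeds after noise of rate $1-d^{-c}$.

## 7 Proof of Theoretical Results

### 7.1 Proof of Lemma 3.2

*Proof.* Under $\mathbb P_\theta$, let the oracle return $\mathbb E_0q$ if this is within $\tau_q$ of $\mathbb E_\theta q$, and return $\mathbb E_\theta q$ otherwise. This oracle is valid.

Fix a query $q$. Put $g=q-\mathbb E_0q$, $\sigma^2=\mathbb E_0g^2$ and $\kappa^2=1/(12n)$. Since $|g|\le2b$, we have $\operatorname{Var}_0(g^2)\le4b^2\sigma^2$. By (3.1), outside a set of prior mass $2p$,
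$$|\mathbb E_\theta g|\le\kappa\sigma,\qquad|\mathbb E_\theta g^2-\sigma^2|\le2b\kappa\sigma.$$
If $\sigma\le8b\kappa$, then $|\mathbb E_\theta g|\le8b\kappa^2=2b/(3n)\le\tau_q$. Otherwise,
$$\operatorname{Var}_\theta(q)\ge\sigma^2-\sigma^2/4-\sigma^2/12\ge\sigma^2/2,$$
so $|\mathbb E_\theta g|\le\kappa\sqrt{2\operatorname{Var}_\theta(q)}\le\tau_q$. In both cases the answer is $\mathbb E_0q$.

Now fix the algorithm's random seed. Take a union bound over the queries it makes when every answer is $\mathbb E_0q$. ∎

### 7.2 Proof of Theorem 4.3

*Proof.* By Condition 4.1(i), substituting $\mathbf u_{\mathbf f}(X)$ for the $U$-variables of an admissible polynomial raises its $X$-degree by at most $rD\cdot\varepsilon s/(rD)=\varepsilon s$. The same bound holds if we add $\mathbf u_{\mathbf f}(X)$ to those variables.

**Part (i).** Let $P$ be admissible with $X$-degree at most $(1/2+5\varepsilon)s$. The polynomial $P(X,\mathbf u_{\mathbf f}(X))$ has degree at most $(1/2+6\varepsilon)s$. By (4.1) it has more roots than that, so it is zero. Since $\mathbf u_{\mathbf f}(0)=0$, we get $P(0,0)=0$. Hence $\phi=1$.

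**Part (ii).** There are five steps. The first three hold for any fixed lists of size at most $Q^r/2$.

*Step 1: choosing a degree.* Let $J=\lceil rk\varepsilon^{-1}\log N\rceil$, so that $J\le2rk\varepsilon^{-1}\log N$. By (4.2), $JQ\delta\le\varepsilon s/(rD)$. We have $h_0(0)=1$ and
$$h_0(JQ\delta)\le|\Gamma_0|\le N^k\le e^{J\varepsilon/r}.$$
So some $B\in\{0,Q\delta,\dots,(J-1)Q\delta\}$ satisfies
$$h_0(B+Q\delta)\le e^{\varepsilon/r}h,\qquad\text{where }h=h_0(B).\tag{7.1}$$

*Step 2: counting constraints.* For $y\in\mathbb F_Q$, let $\Gamma_{x,y}=\{u_f(x):f\in V,\ f(x)=y\}$. Since $V$ contains the constants, these $Q$ sets are translates of each other. Translation preserves $\mathcal P_B$, so its restrictions to these sets have a common dimension $n_x$.

By Condition 4.1(ii), the sets partition $\Gamma_x$, and $1-(\ell_x-y)^{Q-1}\in\mathcal P_{Q\delta}$ is the indicator of $\Gamma_{x,y}$ on $\Gamma_x$. Multiplying by these indicators gives $Qn_x\le h_x(B+Q\delta)$. Condition 4.1(iii) and (7.1) then give $n_x\le e^{\varepsilon/r}h/Q$.

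At a point $x\in\mathbb F^*$, condition (4.1) says that $P(x,\cdot)$ vanishes on $\prod_i\Gamma_{\pi_i(x),y_i}$ for every $y\in L_x$. The number of independent linear conditions that this imposes on $\mathcal P_B^{\otimes r}$ is at most
$$|L_x|\prod_{i=1}^rn_{\pi_i(x)}\le\tfrac12e^\varepsilon h^r\le(1/2+\varepsilon)h^r.\tag{7.2}$$

*Step 3: nonvanishing at $X=0$.* Let $\mathcal F$ be the space of restrictions of $\mathcal P_B^{\otimes r}$ to the additive group $\Gamma_0^r$. It has dimension $h^r$ and is invariant under translations of this group. Choose a subspace $\mathcal R\subseteq\mathcal P_B^{\otimes r}$ that restricts isomorphically onto $\mathcal F$.

Put $E=\lceil(1/2+2\varepsilon)s\rceil$. Let $\mathcal M$ be the space of admissible polynomials $\sum_{t<E}X^tp_t$ with all $p_t\in\mathcal R$. By (7.2),
$$\dim\mathcal M\ge h^r\big(E-(1/2+\varepsilon)s\big)\ge\frac{\varepsilon}{1/2+2\varepsilon}Eh^r\ge\varepsilon Eh^r.$$

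Let $\mathcal M_0=\{P(0,\cdot):P\in\mathcal M\}$. If $P\in\mathcal M$ is divisible by $X^t$, then $P/X^t\in\mathcal M$, because (4.1) involves only $x\ne0$. Filter $\mathcal M$ by the power of $X$ dividing $P$. Each of the $E$ successive quotients embeds in $\mathcal M_0$. Therefore $\dim\mathcal M_0\ge\varepsilon h^r$.

Let $\Omega\subseteq\Gamma_0^r$ be the set of points at which some member of $\mathcal M_0$ is nonzero. We bound its size by an averaging argument in the spirit of uncertainty principles on groups (Meshulam, 1992). Choose $I\subseteq\Gamma_0^r$ with $|I|=h^r$ such that restriction to $I$ is injective on $\mathcal F$. Every translate $I+z$, with $z\in\Gamma_0^r$, has the same property. Hence $|\Omega\cap(I+z)|\ge\dim\mathcal M_0$. Averaging over $z$ yields
$$|\Omega|\ge\varepsilon|\Gamma_0^r|.\tag{7.3}$$

*Step 4: translating the lists.* Let $\mathbf f$ be uniform on $V^r$ and independent of $L$. Then $\mathbf u_{\mathbf f}(0)$ is uniform on $\Gamma_0^r$. By (7.3), with probability at least $\varepsilon$ there is $P\in\mathcal M$ with $P(0,\mathbf u_{\mathbf f}(0))\ne0$. In that case set
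$$P'(X,\mathbf U)=P(X,\mathbf U+\mathbf u_{\mathbf f}(X)).$$
By linearity of $c$ and $\mathbf u$, this polynomial is admissible for the lists $L_x-c_{\mathbf f}(x)$. It satisfies $P'(0,0)\ne0$ and has $X$-degree at most $E-1+\varepsilon s\le(1/2+3\varepsilon)s$. The translated lists have the same joint law as $L$, so
$$\mathbb P\big(\Psi(L)\le(1/2+3\varepsilon)s\big)\ge\varepsilon.\tag{7.4}$$

*Step 5: concentration.* Suppose that $L$ and $L'$ differ only at $x$. If $P$ is admissible for $L$ and nonzero at the origin, then $(X-x)P$ has the same properties for $L'$. Hence $|\Psi(L)-\Psi(L')|\le1$. By the bounded differences inequality (McDiarmid, 1989), each of the events $\Psi-\mathbb E\Psi\ge\varepsilon s$ and $\Psi-\mathbb E\Psi\le-\varepsilon s$ has probability at most $\exp(-2\varepsilon^2s)$.

We may assume that this bound is less than $\varepsilon$, since otherwise (ii) is trivial. Then (7.4) and the lower tail bound force $\mathbb E\Psi\le(1/2+4\varepsilon)s$. The upper tail bound proves (ii).

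**Part (iii).** Each group $U^{(i)}$ has at most $M$ allowed monomials. Each $\Gamma_x$ has at most $N^k$ points, which can be listed from the given basis. In each $\Gamma_{x,y}$, Gaussian elimination finds at most $M$ points whose vectors of monomial values span those of the whole set. It suffices to impose (4.1) on products of these subsets. Thus $\phi=0$ exactly when a linear system is solvable. The system has at most $NM^r$ unknowns and $sQ^rM^r+1$ equations, one of which is $P(0,0)=1$.

Finally, (i) and Hoeffding's inequality bound the type-II error by $\exp(-2\varepsilon^2s)$. By (4.2), $\varepsilon^2s\ge4\log N\ge1$, so $1+\varepsilon^{-1}\le1+\sqrt s\le\exp(\varepsilon^2s)$. This gives the risk bound. ∎

### 7.3 Proof of Lemma 4.4

*Proof.* Let $\sigma e=(e_{m-1},e_0,\dots,e_{m-2})$. For $x\in\mathbb F$ we have $(x^{\langle e\rangle})^Q=x^{\langle\sigma e\rangle}$. All exponents are less than $N$, so $f$ takes values in $\mathbb F_Q$ exactly when $a_{\sigma e}=a_e^Q$ for all $e$. An orbit of size $t$ contributes one free coefficient in $\mathbb F_{Q^t}$. Hence $\dim V=|\mathcal E|$.

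Fix $x\in\mathbb F$ and let $g(X)=f(X-x)$. We have
$$(X-x)^{\langle e\rangle}=\prod_i\big(X^{Q^i}-x^{Q^i}\big)^{e_i},$$
and $\mathcal E$ is closed under decreasing digits. So $f\mapsto g$ is a bijection of $V$. Separating the first $m-j$ factors from the last $j$ gives an identity in the variables $Z=(Z_0,\dots,Z_{j-1})$:
$$\sum_wu_{g,w}(x)Z^w=\sum_wu_{f,w}(0)(Z-\zeta)^w,\qquad\zeta_i=x^{Q^{m-j+i}}.\tag{7.5}$$

**Case (i).** Since $K\le Q$,
$$\deg u_{f,w}\le(K-1)\frac{Q^{m-j}-1}{Q-1}\le KQ^{m-j-1}.$$
Equation (4.3) supplies a linear form $\ell_x$. By (7.5), $\Gamma_x=A_x(\Gamma_0)$ for a linear map $A_x$. Composition with $A_x$ preserves $\mathcal P_B$ and is injective on functions on $\Gamma_x$. Hence $h_x(B)\le h_0(B)$.

**Case (ii).** The last $j$ digits contain at most one nonzero digit. Write $y$ for $u_{f,00\cdots0}$. For $0\le i<j$, write $z_i$ for the polynomial $u_{f,w}$ that collects the words with $e_{m-j+i}=1$. Clearly $\deg y<2^{m-j}$. In a word with $e_{m-j}=1$, all other ones are at positions at most $m-2j$. So $\deg z_0<2^{m-2j+1}$.

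Let $i\le j-2$. A word with $e_{m-j+i}=1$ has $e_{m-1}=e_{m-j-1}=0$, so the shift $\sigma$ doubles $\langle e'\rangle$. The shift maps these words bijectively onto those with $e_{m-j+i+1}=1$, and $a_{\sigma e}=a_e^2$. Thus $z_{i+1}=z_i^2$. Equations (4.3) and (7.5) now show that we may take
$$\ell_x(U)=U_1+\sum_{i<j}\zeta_iU_2^{2^i},\qquad A_x(U)=\Big(U_1-\sum_{i<j}\zeta_iU_2^{2^i},\ U_2\Big).$$
Because $2^{j-1}\omega_2=\omega_1=\delta$, we have $\ell_x\in\mathcal P_\delta$, and composition with $A_x$ preserves $\mathcal P_B$. We conclude as in case (i). ∎

### 7.4 Proof of Lemma 5.1

*Proof.* The condition $u_f(0)=0$ sets $K^j$ coefficients to zero. Their orbits contain at most $mK^j$ words, so $\dim V_0\ge D$. A nonzero $f\in V$ has degree at most $KQ^{m-1}$, and hence vanishes on at most a fraction $K/Q$ of $\mathbb F$.

Fix $t\le D$ distinct points of $\mathbb F^*$. The values of $\pi_i$ at these points are independent and uniform on $\mathbb F$. For a uniform $f_i\in V_0$, the probability that $f_i\circ\pi_i$ vanishes at all of them is therefore at most
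$$(K/Q)^t+Q^{-D}\le(2K/Q)^t.$$
By linearity, $O$ is distributed as the number of zeros of $c_{\mathbf f}$ for a uniform $\mathbf f\in V_0^r$. The $r$ components are independent, so
$$\mathbb E_\pi\mathbb P(O\ge t)\le Q^{mt}(2K/Q)^{(m+2)t}\le Q^{-t}.$$
By Markov's inequality, (5.1) fails at $t$ with probability at most $Q^{-t/2}$. Summing over $t$ completes the proof. ∎

### 7.5 Proof of Theorem 5.2

*Proof.* For (i) we use the correlation argument of Feldman et al. (2013) and Wang et al. (2015). We verify (3.1) with $p=sQ^{-D/2}$. Suppose that for some $g$ the exceptional class $\mathcal C'$ has mass greater than $p$.

Let $R_S=d\mathbb P_S/d\mathbb P_0-1$. Since $\beta^2s\le1$,
$$0\le\mathbb E_0[R_SR_{S'}]=e^{\beta^2|S\cap S'|}-1\le2\beta^2|S\cap S'|.$$
Let $\chi_S$ be the sign of $\mathbb E_Sg-\mathbb E_0g$. Apply the Cauchy–Schwarz inequality to $g-\mathbb E_0g$ and the average of $\chi_SR_S$ over $\mathcal C'$. Together with (5.1) and the symmetry of $\mathcal C$, this gives
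$$\frac1{12n}<\frac{2\beta^2}{|\mathcal C'|^2}\sum_{S,S'\in\mathcal C'}|S\cap S'|\le2\beta^2\Big(D-1+\frac{sQ^{-D/2}}p\Big)=2\beta^2D.$$
This contradicts $n\beta^2\le1/(24D)$, so (3.1) holds. Under $H_0$, let the oracle answer exactly. By Lemma 3.2, the transcripts under the two hypotheses then coincide except with probability $2Tp\le2TQ^{m-D/2}$.

For (ii), split (3.2) according to the value of $O$. Since $Q\ge256$, the event $\{1\le O<D\}$ contributes at most $\sum_{i\ge1}e^iQ^{-i/2}\le6Q^{-1/2}$. The event $\{O\ge D\}$ contributes at most $Q^{-D/2}es^t\le3Q^{-D/4}$. ∎

### 7.6 Proof of Theorem 5.4

*Proof.* With the parameters of Lemma 4.4(i), the right-hand side of (4.2) equals $\varepsilon^2N/2\le\varepsilon^2s$. Under $H_0$, the lists are independent uniform subsets of size $Q^r/2$.

Under $\mathbb P_S$, we have $Y=\mu\mathbf 1_S+Z$ with $\mu=\sqrt n\beta$, and the blocks are independent. A planted coordinate enters its list exactly when it exceeds the median $W$ of the other $Q^r-1$ entries of its block. This probability increases with $\mu$, so we may take $\mu=49\varepsilon\le1$.

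The variable $W$ is symmetric and is a 1-Lipschitz function of standard normals. The Gaussian Poincaré inequality gives $\mathbb EW^2\le1$. Let $\Phi$ and $\varphi$ be the normal distribution function and density. By symmetry and Jensen's inequality,
$$\mathbb E\Phi(\mu-W)=\frac12+\frac12\int_{-\mu}^{\mu}\mathbb E\varphi(W+t)\,dt\ge\frac12+\frac{\mu}{e\sqrt{2\pi}}\ge\frac12+7\varepsilon.$$
The risk bound now follows from Theorem 4.3.

For the running time, note that $N\le d$, $Q^r\le d$ and $1+\lfloor s/\delta\rfloor\le Q^{j+1}$. Hence $N^k\le d^{K^j}$ and $M^r\le d^{(j+1)K^j}$. ∎

### 7.7 Proof of Corollaries 5.5 and 5.6

*Proof of Corollary 5.5.* In both regimes $D\ge8m$ eventually. Theorem 5.2 then rules out $Q^{D/4}\ge d^{D/(8m+8)}$ queries and degree $\lfloor D/(4m)\rfloor$. By (5.2), the gap equals an absolute constant times
$$\frac{Q^j}{r^2D^2K^{j+1}m\log Q}.$$
In the first regime this is $Q^{j-o(1)}$, and $d=Q^{2m+2-o(1)}$. In the second, $D^2\le Q^{2/5}$ and $m\le\log Q$, so the gap is eventually at least $Q^{1/2}\ge d^{1/(4m+4)}$. In both regimes $\varepsilon\to0$, so Theorem 5.4 applies. ∎

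*Proof of Corollary 5.6.* Fix $m$ with $(m-1)a>1$. Let $K\to\infty$ through powers of two, and set
$$j=1,\qquad Q=K^{2m+2},\qquad v=K^{m-1},\qquad p=(2m+2)^2+1.$$
For large $K$ we have $d\le\binom Kp$, so we may identify $[d]$ with a family of $p$-subsets of $[K]$. The prior draws a uniform member of $\mathcal C$ and maps it into $[v]$ by a uniform injection $[K]\to[v]$. It is invariant under vertex permutations.

For each fixed injection, Theorem 5.2(ii) applies with $n=1$ and degree $v\le D/(4m)$. The advantage is convex in the prior, which proves (i).

For (ii), run the interpolation test for every injection, and reject if any run rejects. We have $(49\varepsilon)^2=O(K^{-m}\log K)\le1/v$ and $\varepsilon^2s\ge Q$. The risk is thus at most $(v^K+1)e^{-Q}=o(1)$. The running time is $v^Kd^{O(K)}=\exp(O(K\log K))\le\exp(v^a)$. ∎

### 7.8 Proof of Theorem 6.1

*Proof.* Arrange $A+1$ copies of the block $10^{j-1}$ and $m-(A+1)j$ single zeros in any order. This produces $\Omega(m^{A+1})$ distinct words of $\mathcal E$. Every word of $\mathcal E$ has at most $m/j=O(1)$ ones, so $|\mathcal E|\le m^{O(1)}$. Since $|\mathcal E|-2m\le\dim V_0\le|\mathcal E|$, the bounds on $D$ follow.

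**Part (i).** We use a Fourier calculation like the one for random puncturing in Mao (2026, Lemma 2.4). A nonzero $f\in V_0$ is nonconstant, because $f(0)=0$. Its degree is at most
$$2^{m-1}(1+2^{-j}+2^{-2j}+\cdots)\le2^{m-1}+2^{m-j}.$$
Counting the roots of $f$ and of $f+1$ shows that its bias $b_f=N^{-1}\sum_{x\in\mathbb F}(-1)^{f(x)}$ satisfies $|b_f|\le2^{1-j}$.

Fix $I\subseteq\mathbb F^*$ with $1\le|I|=t\le D$. By linearity, $\mathbb E_{\theta\in\mathcal W}\prod_{x\in I}\theta_x$ is either zero or one. The values of each $\pi_i$ on $I$ are independent and uniform. So the probability over the $\pi_i$ that this mean is one equals
$$\big(\mathbb E_{f\in V_0}b_f^t\big)^r\le\big(2^{(1-j)t}+2^{-\dim V_0}\big)^r\le2^{(2-j)tr}\le N^{-2t}.$$
There are at most $N^t$ sets of size $t$. Hence all these means vanish except with probability $2/N$, which gives $D$-wise independence. A monomial of degree at most $D$ in the data involves at most $D$ coordinates of $\theta$. Its mean is therefore the same under both hypotheses.

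**Part (ii).** Take $\mathbb P_0=N(0,I_d)$ as a reference distribution. The likelihood ratio of $N(\beta\theta,I_d)$ is $1+\beta\theta^\top X+R$, where
$$\mathbb E_0R^2=e^{\beta^2d}-1-\beta^2d\le\beta^4d^2\le\beta^2.$$
Let $g$ have mean zero and variance one under $\mathbb P_0$, and put $z=\mathbb E_0[gX]$. Then $\|z\|\le1$ and $|\mathbb E_\theta g|\le\beta|\theta^\top z|+\beta$.

Under either prior, $\theta$ is $D$-wise independent. Since $D$ is even, Khintchine's inequality gives $\mathbb E(\theta^\top z)^D\le D^{D/2}$. Thus, except with probability $e^{-D}$,
$$|\mathbb E_\theta g|\le\beta(e\sqrt D+1)\le4\beta\sqrt D\le(12n)^{-1/2}.$$
Lemma 3.2 applies to both priors with $p=e^{-D}$. For each random seed, the algorithm's output on the reference transcript is wrong for one of the two hypotheses. This gives the risk bound. ∎

### 7.9 Proof of Theorem 6.2

*Proof.* In model (c), let $Y$ be the sum of the samples divided by $\sqrt n$. In all three models, set
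$$L_x=\{y\in\mathbb F_2^r:(-1)^{y_1+\cdots+y_r}=\operatorname{sign}Y_x\},\qquad\varepsilon=d^{-c}/35.$$
The right-hand side of (4.2) is $d^{1-\gamma+o(1)}$. Since $\gamma>2c$, (4.2) holds for large $d$. Under $H_0$ the signs are independent and uniform, so Theorem 4.3(ii) applies.

Under $H_1$, condition on $\mathbf f$. The events $\{c_{\mathbf f}(x)\in L_x\}=\{\operatorname{sign}Y_x=\theta_x\}$ are independent. Their probability is $(1+\rho)/2$ in model (a), $1/2+\arcsin(\rho)/\pi$ in model (b), and $\Phi(\rho)$ in model (c). Each is at least $1/2+\rho/5\ge1/2+7\varepsilon$. Theorem 4.3 bounds the risk by $\exp(-\varepsilon^2d)$.

Finally, $k=2$, $r=O(1)$ and $M\le N^2$, so the running time is polynomial in $d$. ∎
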